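# Finite Exposure Interfaces for Networked Systems: Root-$n$ Steady-State Learning with Uncomputable Minimax Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator who explores sees only the perturbed network, and hidden controller states can carry each perturbation arbitrarily far. Every finite exposure map therefore seems to leave a bias in the no-exploration value. We show that this bias can be removed when the controllers share an unknown local rule from a finite-dimensional analytic model, such as all rules with $S$ hidden states. No observability or identifiability condition is needed.

Finitely many bounded windows of the exploratory log determine every counterfactual, and their errors are amplified only polynomially in the size of the counterfactual. On lattices, $n$ logged windows give certificates of width $O(H^M/\sqrt n)$ for the value after $H$ steps without exploration, with no mixing assumption on those steps. If the unperturbed network is stable, its steady-state value is learned at the optimal rate $n^{-1/2}$, with constants independent of the network size. We also prove that the best exponent $M$ and the asymptotic minimax constant, although finite, outgrow every computable function of $S$.

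## 1 Introduction

A network operator wants to know how a configuration performs once its local controllers have settled and measurement has stopped. The available logs were collected while the controllers were being overridden at random. Overrides change hidden states, and these states influence their neighbors, so a reward can depend on the entire past of the network.

Liu and Zhang [1] formalize this problem and give a doubly robust certificate. Its radius adds seven allowances to the sampling error, including allowances for exposure approximation and context transport. They must be calibrated by separate audits or assumptions, and they accumulate in the regret bound. The audit-free certificate of [1] covers a memoryless model with known interference neighborhoods. This leaves a basic question: for interacting controllers with hidden memory, can a finite exposure interface be exactly sufficient?

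Reweighting suggests that it cannot. On a $d$-dimensional lattice explored at rate $\eta$, the depth-$H$ past of a reward is free of overrides with probability $(1-\eta)^{\Theta(H^{d+1})}$. Classical parametric theory does not apply either, since hidden rules are not identifiable and their Fisher information degenerates. For one controller with $S$ states, linear algebra shows that $2S$ steps determine all later behavior [9]. For $N$ interacting controllers, the same argument requires $2S^N$ steps of the whole network.

We answer the question positively when the controllers share a local rule. Linear algebra is replaced by the Noetherian property of analytic functions, which gives a window that does not grow with $N$. This argument provides no explicit constants, and we prove that no argument can.

**Contributions.** **(1)** On every family of bounded-degree networks, finitely many logged windows control all counterfactual laws, with linear dependence on the window error and polynomial dependence on the counterfactual's size (Theorem 1). **(2)** On lattices this yields root-$n$ certificates without audits (Theorem 2), and square-root regret without an information-growth assumption (Corollary 2). **(3)** The optimal constant and the optimal horizon exponent grow at busy-beaver speed in the number of hidden states (Theorem 3).

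Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 states the results. All proofs are in the appendices. We report no experiments.

## 2 Related Work

**① Causal inference with interference.** Exposure mappings [2], approximate neighborhood interference [3] and Fourier restrictions [4] limit how treatments affect an outcome, and omitted dependence becomes bias. Jia, Kallus and Yu [5] allow hidden Markov states that evolve independently given the treatments. Paschalidis, Daskalakis and Shah [6] allow interacting outcomes and latent external fields. Their outcomes are observed and follow an identifiable Ising model under Dobrushin's condition. Our interacting states are hidden, and their rule need not be identifiable.

**② Off-policy evaluation with hidden state.** Hu and Wager [7] prove that the minimax error under mixing time $t_0$ and log-overlap $\zeta$ is $n^{-1/(2+t_0\zeta)}$. Their class does not bound the number of hidden states, and $\zeta$ is proportional to $N$ if a network is treated as one unit. Zhang and Jiang [8] obtain root-$n$ rates under revealing and coverage conditions, which we do not assume.

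**③ Finite determination and its limits.** Sontag [10] shows that finitely many experiments suffice to distinguish the distinguishable parameters of an analytic model. Cârstea [11] derives Hölder stability from finitely many measurements. Root-$n$ rates need Lipschitz stability, here uniformly over networks and horizons. Our Lemma 1 follows the theory of Bautin ideals [12, 13], and Watanabe [14] developed the use of resolution of singularities in statistics. Noetherian finiteness [15] and undecidability [16] both have precedents for tensor networks. Lemma 2 is in the tradition of finite-size criteria for analyticity and ergodicity [17, 18]. Encoding Turing machines in local rules is classical [19]. To our knowledge, Theorems 1–3 are new.

## 3 Operational Setup and Logging Protocols

### 3.1 Networks, Logs, and the Target Value

A *network* is a finite or countable graph with ordered neighbor lists. Each node has a known type from a fixed finite set. The type determines the degree, and closed neighborhoods have at most $\Delta$ nodes. The *parents* $\mathrm{pa}(v)$ of a site $v=(i,t)$ are the sites $(j,t-1)$ with $\mathrm{dist}(i,j)\le1$.

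Each site has a hidden state $X_v$ in a standard Borel space and an input $A_v$ in a finite set $\mathcal A$. Input $0$ leaves the controller alone, and the other inputs override it. Given the past and the inputs, the states at one time are drawn independently:
$$X_v\sim K_\theta(\cdot\mid X_{\mathrm{pa}(v)},A_v).$$
The kernel may also depend on the node's type. The operator records $A_v$ and a finite-valued function $Y_v\in\mathcal Y$ of $X_v$. The reward is a known $[0,1]$-valued function of $Y_v$.

During logging, the inputs are i.i.d. from a known law $b$ with full support and $b(0)=1-\eta$. The rate $\eta\in(0,1)$ is arbitrary and fixed. Let $V_\theta(H)$ be a node's expected reward at time $H$ when all inputs after time $0$ are zero. Its no-exploration steady-state value is $W_\theta=\lim_H V_\theta(H)$, when this limit exists.

### 3.2 Shared Analytic Rules

The unknown $\theta$ lies in a bounded set $\Theta\subset\mathbb R^p$. We assume that $\theta\mapsto K_\theta$ extends to a bounded holomorphic map on a complex $\epsilon_0$-neighborhood of $\Theta$. Its values are complex kernels of total mass one, normed by $\|K\|=\sup_{x,a}\int|K(dx'\mid x,a)|$.

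The main example is the black-box model of *all* rules on the state space $\{1,\dots,S\}\times\mathcal Y$, which is affine in $\theta$. Queues with unbounded buffers and unknown arrival and service probabilities are another example.

### 3.3 Stability and the Initial Law

An input-free local kernel $Q$ is **$\ell$-stable** on a network if there are numbers $c(u,j)\ge0$, with $\sum_jc(u,j)\le1/4$ for every $u$, that have the following property. Whenever two initial configurations differ only at node $j$, their $\ell$-step trajectories can be coupled so that:

- they agree at every site $(i,t)$ with $\mathrm{dist}(i,j)>t$;
- they differ at $(u,\ell)$ with probability at most $c(u,j)$.

Dobrushin's condition with coefficient $\rho<1$ implies this whenever $\rho^\ell\le1/4$, by maximal coupling. A stable kernel has a unique stationary law (Lemma 2).

The configuration at time $0$ follows the stationary law $\mu_\theta$ of a *start kernel* $Q_\theta$. We treat two protocols.

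- **Steady-state logs.** $Q_\theta=\sum_ab(a)K_\theta(\cdot\mid\cdot,a)$ is the logging kernel, assumed $\ell$-stable. This models post-burn-in telemetry.
- **Restart logs.** Initial states are drawn independently from an unknown law $Q_\theta$, analytic in $\theta$ as above. A kernel that ignores its parents is always stable, so this protocol has *no mixing assumption*. It permits persistent hidden labels, such as random device classes or failed links.

## 4 Finite Interfaces, Value Certificates, and Online Optimization

### 4.1 An Exactly Sufficient Exposure Interface

A *window* $\Lambda$ is a finite nonempty set of positive-time sites that contains every positive-time parent of its members. A *policy* $\pi$ on $\Lambda$ chooses the inputs at each time from all earlier inputs and observations in $\Lambda$. Write $P^\pi_{\theta,\Lambda}$ for the law of $(A_v,Y_v)_{v\in\Lambda}$, and $P^{\log}_{\theta,\Lambda}$ for this law under logging.

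**Theorem 1 (Finite exposure interface).** Let $\mathcal G$ be any family of networks on which all start kernels are $\ell$-stable. There are finitely many windows $\Lambda^1,\dots,\Lambda^m$ in networks of $\mathcal G$, and constants $C,M$, such that
$$D(\theta,\theta')=\max_{j\le m}\mathrm{TV}\big(P^{\log}_{\theta,\Lambda^j},P^{\log}_{\theta',\Lambda^j}\big)$$
has the following properties for all $\theta,\theta'\in\Theta$.

**(a)** For every network in $\mathcal G$, every window $\Lambda$ in it, and every policy $\pi$,
$$\mathrm{TV}\big(P^\pi_{\theta,\Lambda},P^\pi_{\theta',\Lambda}\big)\le C|\Lambda|^M D(\theta,\theta').$$

**(b)** Suppose that the no-exploration kernels $K_\theta(\cdot\mid\cdot,0)$ are also $\ell$-stable on $\mathcal G$. Then at every node of every network in $\mathcal G$,
$$|W_\theta-W_{\theta'}|\le C\,D(\theta,\theta').$$

Importance weighting costs a factor exponential in $|\Lambda|$ and needs data on all of $\Lambda$. Part (a) costs a polynomial factor and needs only the fixed windows. Interference still has unbounded range. The point is that the joint law on a few small windows determines its long-range effects.

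**Corollary 1 (Finite testbeds).** Suppose restart logs contain $n$ copies of each $\Lambda^j$ that, together with their parents, lie in different rounds or on disjoint nodes. Then a minimum-distance estimator satisfies $D(\hat\theta,\theta)\le C\sqrt{\log(e/\delta)/n}$ with probability at least $1-\delta$.

For example, take $\mathcal G$ to be all finite networks. One finite testbed, run for a bounded time per round, then predicts every policy on every $N$-node topology over $H$ steps, with error $O((NH)^M/\sqrt n)$.

### 4.2 Uniform Value Certificate

We next use a network's own logs. Consider the torus $(\mathbb Z/L)^d$, with $N=L^d$ nodes of one type and edges between nodes at sup-distance one. Stability is assumed on $\mathbb Z^d$, with $c(u,j)$ depending only on $u-j$. There are $T$ independent rounds of $T_0$ logged steps, and $T=1$ is allowed. Put $n=NTT_0$ for steady-state logs and $n=NT$ for restart logs.

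Define the cone $\Lambda_r=\{(i,t):1\le t\le r,\ |i|_\infty\le r-t\}$. It carries $m_r=|\mathcal A\times\mathcal Y|^{|\Lambda_r|}$ possible patterns $w$. Let $p_\theta(w)$ be the logging probability of $w$ on the torus. Let $\hat p(w)$ be its frequency among the logged translates of $\Lambda_r$, using only spatial translates for restart logs. Set
$$\|q\|_*=\max_{r\le\min(L/4,\,T_0/2)}\ \max_{w\text{ on }\Lambda_r}\frac{|q(w)|}{\lambda_r},\qquad \lambda_r=r^{d+1}\sqrt{\log(2^{r+1}m_r)},$$
$$\mathcal C=\Big\{\theta'\in\Theta:\ \|\hat p-p_{\theta'}\|_*\le c_\ell\sqrt{\log(e/\delta)/n}\Big\}.$$
Here $c_\ell$ is the computable constant of Lemma 3. The certificate for any value is its range over $\mathcal C$. Write $V^\pi_\theta(H)$ for the expected reward at the apex of $\Lambda_H$ under $\pi$.

**Theorem 2 (Root-$n$ certificates).** If $L>4\ell$ and $T_0\ge2$, then $\mathcal C$ contains the true rule with probability at least $1-\delta$. There are constants $C,M$, independent of $L,T,T_0,\delta$, such that the following hold when $L,T_0\ge C$ and $L\ge\log^2n$.

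**(a)** For every $H\le L/4$ and every policy $\pi$, the certificate for $V_\theta^\pi(H)$ has width at most $CH^M\sqrt{\log(e/\delta)/n}$. A minimum-distance estimator has expected error at most $CH^M/\sqrt n$, uniformly over $\Theta$.

**(b)** If the no-exploration kernels are $\ell$-stable, both bounds hold for $W_\theta$ with $H^M$ replaced by $1$.

**(c)** For steady-state logs, one estimator $\hat W$ adapts to all finite-state models. For every $S$ and $\ell$, the error $\sqrt n(\hat W-W_\theta)$ is asymptotically tight as $L,T_0\to\infty$, uniformly over $S$-state rules whose logging and no-exploration kernels are $\ell$-stable. The estimator knows neither $S$ nor $\ell$.

Constructing the certificate does not require $C$, $M$ or the windows of Theorem 1.

Part (a) also reaches the steady state without stability of the target. It is enough that the mean reward settles. If $|V_\theta(H)-W_\theta|\le C'e^{-cH}$, then taking $H$ of order $\log n$ gives error $O((\log n)^M/\sqrt n)$.

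### 4.3 The Minimax Constant and the Horizon Exponent

Fix $\eta\in(0,1)$, $d=2$ and $\mathcal A=\mathcal Y=\{0,1\}$, with reward $Y_v$. Use one round of steady-state logs with $T_0=L$, so that $n=L^3$. Define
$$\Gamma(S)=\liminf_{L\to\infty}\ \sqrt n\ \inf_{\hat W}\sup_\theta\ \mathbb E_\theta|\hat W-W_\theta|,$$
where the supremum is over $S$-state rules whose logging and no-exploration kernels are $1$-stable.

Next consider the $S$-state rules whose logging kernel is $\lceil3/\eta\rceil$-stable. Let $M^*(S)$ be the infimum of those $M\ge0$ for which the minimax absolute error for $V_\theta(H)$ is $O(H^M/\sqrt n)$, uniformly over $L\ge4H$.

Let $\mathrm{BB}(k)$ be the longest running time of a $k$-state, two-symbol Turing machine that halts on the blank tape. It eventually exceeds every computable function [20].

**Theorem 3 (Finite but uncomputable).** Both $\Gamma(S)$ and $M^*(S)$ are finite and nondecreasing in $S$. There is an absolute integer $c$ such that, for all $k\ge2$,
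$$\Gamma(ck^2)\ge\tfrac1{16}(1-\eta)^{-\mathrm{BB}(k)},\qquad M^*(ck^2)\ge\mathrm{BB}(k).$$
Hence each eventually exceeds every computable function of $S$.

Thus no estimator has a valid error bound $g(S)/\sqrt n$ with computable $g$, even on networks that contract by a factor of four at every step. Likewise, the sample complexity is polynomial in the horizon, but its degree has no computable bound. This is why the widths in Theorem 2 are read from the data.

### 4.4 Certified Online Optimization

Let each configuration $z$ in a finite set $\mathcal Z$ have its own unknown rule $\theta_z\in\Theta$. A round supplies $n_0=NT_0$ windows with steady-state logs, or $n_0=N$ with restart logs. Deploy each configuration once. Afterwards, deploy the one whose certificate for $W_{\theta_z}$, at level $\delta/(|\mathcal Z|T)$, has the largest upper endpoint.

**Corollary 2 (Regret).** Under the conditions of Theorem 2(b) with $n=n_0T$, with probability at least $1-\delta$,
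$$\sum_{t\le T}\Big(\max_zW_{\theta_z}-W_{\theta_{z_t}}\Big)\le|\mathcal Z|+C\sqrt{\frac{|\mathcal Z|\,T\log(e|\mathcal Z|T/\delta)}{n_0}}.$$

## 5 Conclusion

For controllers that share a finite-dimensional analytic rule, a finite exposure interface is exactly sufficient despite hidden memory and unbounded interference. On stable lattices, exploratory logs determine the no-exploration steady-state value at the parametric rate. The difficulty of the problem lies in the constant and the horizon exponent, and neither has a computable bound in terms of controller memory.

## Appendix A. Technical Foundations

Lemma 1 turns bounds on small complex neighborhoods into Lipschitz estimates. Lemma 2 supplies such bounds for stationary laws. Lemma 3 controls sampling and finite-size errors.

### A.1 A Division Lemma

We use two published facts.

- *Strong Noether property* [21, Chapter II, §3]. An increasing sequence of coherent ideal sheaves on a complex manifold is stationary on each compact set.
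- *Principalization* [22]. Let $g_1,\dots,g_m$ be holomorphic on an open set $U\subset\mathbb C^q$, and not all identically zero on any component. For each open $U'\Subset U$, there is a proper surjective holomorphic map $\sigma$ from a complex manifold onto $U'$ such that the ideal $(g_j\circ\sigma)_j$ is locally generated by a monomial in suitable coordinates.

**Lemma 1.** Let $\mathcal F$ be any family of holomorphic functions on $U$, and let $E\subset U$ be compact. There are $g_1,\dots,g_m\in\mathcal F$ and constants $C,M$ such that, for all $F\in\operatorname{span}\mathcal F$, $x\in E$ and $0<\epsilon\le1$,
$$|F(x)|\le C\epsilon^{-M}\max_j|g_j(x)|\ \sup_{x'\in U,\ |x'-x|_\infty\le\epsilon}|F(x')|.$$

*Proof.* Choose an open set $U'$ with $E\subset U'\Subset U$. By the Noether property, finitely many $g_j\in\mathcal F$ generate the same ideal as $\mathcal F$ at every point of $\overline{U'}$. Otherwise, adding members one at a time would give a chain that is not stationary there. On components where all $g_j$ vanish identically, $F$ vanishes on $E$, so we discard those components.

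Apply principalization. Cover the compact set $\sigma^{-1}(E)$ by the unit polydiscs of finitely many charts. After shrinking and rescaling, each chart contains the closed polydisc of radius $2$, on which:

- the ideal is generated by a monomial $y^\alpha$;
- $|y^\alpha|\le C_1\max_j|g_j(\sigma(y))|$;
- $\sigma$ is $C_1$-Lipschitz, with $C_1\ge1$.

These charts do not depend on $F$. In each of them, $F\circ\sigma=y^\alpha\tilde F$ with $\tilde F$ holomorphic.

Take $y\in\sigma^{-1}(x)$ in one of the unit polydiscs, and put $s=\epsilon/C_1$. Let $r_k=s/2$ if $|y_k|\ge3s/4$, and $r_k=s$ otherwise. On the torus $\{y':|y'_k-y_k|=r_k\text{ for all }k\}$, every coordinate has modulus at least $s/4$, and $|\sigma(y')-x|_\infty\le\epsilon$. The maximum principle gives
$$|\tilde F(y)|\le(4/s)^{|\alpha|}\sup_{x'\in U,\ |x'-x|_\infty\le\epsilon}|F(x')|.$$
Multiply by $|y^\alpha|$, and let $M$ be the largest $|\alpha|$ among the charts. ∎

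### A.2 Complex Perturbations of a Stable Kernel

Let $f$ be a bounded complex function of finitely many node states. For a finite nonempty set $I$ of nodes, define
$$[f]_I=\sup_{x,x'}\Big|\sum_{I'\subseteq I}(-1)^{|I'|}f(x^{I'})\Big|,\qquad\Phi_f(s)=\sum_{I\ne\emptyset}s^{|I|}[f]_I,$$
where $x^{I'}$ equals $x'$ on $I'$ and $x$ elsewhere. The oscillation of $f$ is at most $\sum_i[f]_{\{i\}}\le\Phi_f(s)/s$. If $f$ depends on $k$ nodes, then
$$\|f\|_\infty+\Phi_f(s)\le(1+2s)^k\|f\|_\infty.\tag{1}$$
Put $\kappa=(\ell+1)\Delta^{4\ell}$ and $s_0=(8e\kappa)^{-2}$.

**Lemma 2.** Let $Q$ be $\ell$-stable and $0<s\le s_0$. Let $Q'$ be a complex local kernel of mass one with $\|Q'-Q\|\le h:=s/(16\kappa)$. Let $f_k(x)$ be the integral of $f$ after $k\ell$ steps of $Q'$ from $x$. Then
$$\Phi_{f_k}(s)\le2^{-k}\Phi_f(s),\qquad\|f_k\|_\infty\le\|f\|_\infty+\Phi_f(s).$$
Moreover, $f_k$ converges to a constant, with uniform error at most $2^{2-k}\Phi_f(s)/s$.

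*Proof.* Let $P$ and $P'$ be the $\ell$-step operators of $Q$ and $Q'$.

*Step 1: mixed differences.* Let $J$ be a finite nonempty set of sites with times in $\{0,\dots,\ell\}$. Specify two initial values at each time-zero site of $J$, and two Markov kernels at each other site of $J$. Fix the remaining initial values, and use $Q$ at the remaining sites. Let $\nabla_J$ be the alternating sum of $\mathbb Ef(X_{\cdot,\ell})$ over the $2^{|J|}$ choices.

Link two sites if their nodes are within distance $4\ell$, and let $J_1,\dots,J_k$ be the connected clusters of $J$. Let $F_l$ consist of $J_l$ and its descendants up to time $\ell$. We claim that
$$|\nabla_J|\le\sum_{u_1,\dots,u_k}[f]_{\{u_1,\dots,u_k\}}\prod_l\omega(u_l,J_l),\tag{2}$$
where $(u_l,\ell)$ ranges over $F_l$. Here $\omega(u,\{(j,0)\})=c(u,j)$, and $\omega(u,J')=2^{|J'|-1}$ for every other cluster $J'$.

Let $O_l$ be the set of ancestors of $F_l$ that lie outside $F_l$. The nodes of $F_l\cup O_l$ are within distance $2\ell$ of those of $J_l$, so these sets are disjoint for different $l$. Each $O_l$ is closed under taking parents. Hence the vectors $X_{O_l}$ are independent.

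Generate all sites outside $\bigcup_lF_l$ first. Their law does not depend on the choices. Given them, the vectors $X_{F_l}$ are independent, and the law of $X_{F_l}$ depends only on $X_{O_l}$ and the choices on $J_l$. The alternating sum therefore factors into one signed measure per cluster, on the time-$\ell$ coordinates of $F_l$.

Write this signed measure as $\int(\delta_y-\delta_{y'})\,\nu_l(dy,dy')$, with $\nu_l\ge0$ depending only on $X_{O_l}$, as follows.

- If $J_l=\{(j,0)\}$, use the stability coupling conditioned on $X_{O_l}$. Its marginals are correct because the coupled trajectories agree on $O_l$.
- Otherwise, couple the positive and negative halves of the alternating sum independently. This gives total mass $2^{|J_l|-1}$.

In both cases $\mathbb E\,\nu_l(y_u\ne y'_u)\le\omega(u,J_l)$. Changing $y$ to $y'$ one coordinate at a time in each cluster bounds the conditional alternating sum by
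$$\sum_{u_1,\dots,u_k}[f]_{\{u_1,\dots,u_k\}}\prod_l\nu_l(y_{u_l}\ne y'_{u_l}).$$
Taking expectations and using independence proves (2).

*Step 2: summation.* The real and imaginary parts of $Q'-Q$ have mass zero. Padding their Jordan decompositions with multiples of $Q$ gives Markov kernels $Q_0,\dots,Q_3$ with
$$Q'=Q+h(Q_1-Q_0)+\mathrm ih(Q_3-Q_2).$$
Expand $P'f$ site by site. Give time-zero sites weight $s$ and later sites weight $2h\le s$, and let $\mathrm{wt}(J)$ be the product of the weights in $J$. By (2),
$$\Phi_{P'f}(s)+\|P'f-Pf\|_\infty\le\sum_{J\ne\emptyset}\mathrm{wt}(J)\sup|\nabla_J|\le\sum_{I\ne\emptyset}[f]_I\prod_{u\in I}\phi_u.$$
Here $\phi_u=\sum_{J'}\mathrm{wt}(J')\,\omega(u,J')$, summed over connected $J'$ that contain $(u,\ell)$ or one of its ancestors. The standard count of connected sets gives at most $(e\kappa)^k$ such sets of size $k$. Therefore
$$\phi_u\le\frac s4+2h\kappa+\sum_{k\ge2}(2e\kappa s)^k\le\frac s4+\frac s8+\frac s8=\frac s2.$$
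It follows that $\Phi_{P'f}(s)+\|P'f-Pf\|_\infty\le\Phi_f(s/2)\le\Phi_f(s)/2$.

*Step 3: iteration.* The last inequality and $\|Pf\|_\infty\le\|f\|_\infty$ give the two displayed bounds of the lemma. Also,
$$\|f_{k+1}-f_k\|_\infty\le\tfrac12\Phi_{f_k}(s)+\operatorname{osc}(f_k)\le2^{1-k}\Phi_f(s)/s.$$
Summing gives the convergence rate. The limit is constant because the oscillations tend to zero. ∎

### A.3 Sampling and Finite-Size Errors

**Lemma 3.** Let $L>4\ell$, $T_0\ge2$ and $e_L=16L^d4^{-L/(4\ell)}$.

**(i)** For $H\le L/4$ and any policy, the laws on $\Lambda_H$ for the torus and for $\mathbb Z^d$ are within $e_L$ in total variation. If the no-exploration kernel is $\ell$-stable, the two values of $W_\theta$ are also within $e_L$.

**(ii)** For a constant $c_\ell$ computable from $d$ and $\ell$, and all $x\ge1$,
$$\mathbb P_\theta\big(\|\hat p-p_\theta\|_*>c_\ell x/\sqrt n\big)\le e^{1-x^2}.$$

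*Proof.* Stability passes to the torus. The $\ell$-step descendants of a site, together with their ancestors, embed in the torus. Use the lattice coupling there and common randomness elsewhere.

Let $\mathsf Q$ be the one-step operator of a stable kernel. Stability gives $\sum_j[\mathsf Q^\ell f]_{\{j\}}\le\frac14\sum_j[f]_{\{j\}}$. If $f\in[0,1]$ depends on a box of radius $r$, it follows that
$$\sum_j[\mathsf Q^tf]_{\{j\}}\le\big(2r+2(t\bmod\ell)+1\big)^d\,4^{-\lfloor t/\ell\rfloor}.\tag{3}$$

(i) Each probability or value in question is the stationary mean of such an $f$, with $r\le L/4$. For $k=\lfloor(L-2)/(4\ell)\rfloor$, the function $\mathsf Q^{k\ell}f$ is the same on both networks. Both means lie between its infimum and supremum, which differ by at most $L^d4^{-k}\le e_L$.

(ii) Fix a pattern on $\Lambda_r$ and count its occurrences. For steady-state logs, start each round from a fixed configuration at time $-t_0$, and reveal the pairs $(A_v,X_v)$ in time order. Consider changing the pair at $v=(i,t)$ while holding the other sites of time $t$ fixed.

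A translate whose initial time precedes $t$ is affected only if it contains $v$, and at most $|\Lambda_r|$ translates do. For the translates with a given initial time $t'\ge\max(t,0)$, translation invariance bounds the total change in conditional probability by (3), with $t'-t$ steps.

The martingale increment at $v$ is thus at most $cr^{d+1}4^{-\lfloor\max(-t,0)/\ell\rfloor}$, with $c$ computable from $d,\ell$. The squares of these bounds sum to at most $c'r^{2d+2}n$, uniformly in $t_0$, and we let $t_0\to\infty$.

For restart logs, only times $0,\dots,r$ matter, and each site affects at most $(2r+1)^d$ translates. The same bound on the sum of squares follows.

In both protocols there are at least $n/2$ translates. Azuma's inequality gives
$$\mathbb P\big(|\hat p(w)-p_\theta(w)|>c_\ell\lambda_rx/\sqrt n\big)\le2(2^{r+1}m_r)^{-x^2}.$$
A union bound over $w$ and $r$ gives $\sum_r2^{-r}(2^{r+1}m_r)^{1-x^2}\le e^{1-x^2}$. ∎

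## Appendix B. Full Proofs

### B.1 Proofs of Theorem 1 and Corollary 1

By Cauchy's estimates, $\|K_\zeta-K_\theta\|$ and $\|Q_\zeta-Q_\theta\|$ are at most $C|\zeta-\theta|$ for complex $\zeta$ near $\theta\in\Theta$. Choose a complex neighborhood $U$ of $\Theta$, of fixed radius, small enough that Lemma 2 applies with $s=s_0$.

For $\zeta\in U$, let $\mu_\zeta(f)$ be the limit that Lemma 2 gives for $Q'=Q_\zeta$. For a window $\Lambda$, an input pattern $a$ and an observation pattern $y$, define
$$p_\zeta(y\,\|\,a)=\mu_\zeta\Big(\int\mathbf 1\{Y_\Lambda=y\}\prod_{v\in\Lambda}K_\zeta(dX_v\mid X_{\mathrm{pa}(v)},a_v)\Big).$$
This is a uniform limit of holomorphic functions, so it is holomorphic on $U$.

Apply Lemma 1 on $U\times U$, with $E=\overline\Theta\times\overline\Theta$, to the family of all differences
$$p_\zeta(y\,\|\,a)-p_{\zeta'}(y\,\|\,a),$$
over all windows of all networks in $\mathcal G$. Let $\Lambda^j$ be the window of the generator $g_j$. The logging probability of $(a,y)$ is $p_\theta(y\,\|\,a)\prod_vb(a_v)$. Since there are finitely many generators,
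$$\max_j|g_j(\theta,\theta')|\le C\,D(\theta,\theta').\tag{4}$$

*Part (a).* Fix $\Lambda$, $\pi$ and an event $\mathcal E$. Let $\pi(a\,\|\,y)$ be the product of the policy's input probabilities along $(a,y)$. It does not depend on the parameter. Put
$$\Psi(\zeta)=\sum_{(a,y)\in\mathcal E}\pi(a\,\|\,y)\,p_\zeta(y\,\|\,a).$$
Then $\Psi(\theta)=P^\pi_{\theta,\Lambda}(\mathcal E)$, and $\Psi(\zeta)-\Psi(\zeta')$ lies in the span of our family.

We can write $\Psi(\zeta)=\mu_\zeta(f_\zeta)$, where $f_\zeta$ depends on at most $\Delta|\Lambda|$ initial states. Integrating backwards in time gives $\|f_\zeta\|_\infty\le\|K_\zeta\|^{|\Lambda|}$, because the policy's probabilities sum to one at each step.

Suppose that $|\zeta-\theta|\le c/|\Lambda|$ for a small constant $c$. Then $\|f_\zeta\|_\infty\le e$, and Lemma 2 applies with $s=s_0/|\Lambda|$. By (1), $|\Psi(\zeta)|\le e^{1+2\Delta}$. The same bound holds near $\theta'$. Lemma 1 with $\epsilon=c/|\Lambda|$, together with (4), gives
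$$|\Psi(\theta)-\Psi(\theta')|\le C|\Lambda|^MD(\theta,\theta').$$
Take the supremum over $\mathcal E$.

*Part (b).* Let $f_{k,\zeta}$ be the integral of a node's reward after $k\ell$ no-exploration steps. Lemma 2 for the no-exploration kernel gives $\|f_{k,\zeta}\|_\infty\le1+s_0$ and $\Phi_{f_{k,\zeta}}(s_0)\le s_0$ on $U$. Lemma 2 for the start kernel then gives
$$|V_\zeta(k\ell)|=|\mu_\zeta(f_{k,\zeta})|\le3,$$
uniformly over $k$, nodes and networks.

The difference $V_\zeta(k\ell)-V_{\zeta'}(k\ell)$ lies in the span of our family. Lemma 1 with a fixed $\epsilon$ gives $|V_\theta(k\ell)-V_{\theta'}(k\ell)|\le CD(\theta,\theta')$. Let $k\to\infty$. ∎

For Corollary 1, the copies of each window are i.i.d. Hoeffding's inequality controls the finitely many pattern frequencies within $C\sqrt{\log(e/\delta)/n}$. Choose $\hat\theta$ to minimize the largest frequency discrepancy up to $n^{-1/2}$, and apply the triangle inequality. ∎

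### B.2 Proof of Theorem 2

Coverage is Lemma 3(ii) with $x^2=\log(e/\delta)$.

Apply Theorem 1 with $\mathcal G=\{\mathbb Z^d\}$. Its finitely many windows lie in one cone $\Lambda_r$. For $L\ge4r$ and $T_0\ge2r$, Lemma 3(i) gives
$$D(\theta,\theta')\le m_r\lambda_r\|p_\theta-p_{\theta'}\|_*+2e_L.$$
Now use $|\Lambda_H|\le(2H)^{d+1}$, and transfer back to the torus by Lemma 3(i). With new constants,
$$|V^\pi_\theta(H)-V^\pi_{\theta'}(H)|\le CH^M\big(\|p_\theta-p_{\theta'}\|_*+e_L\big).\tag{5}$$
In the stable case we likewise obtain
$$|W_\theta-W_{\theta'}|\le C\big(\|p_\theta-p_{\theta'}\|_*+e_L\big).\tag{6}$$
Since $L\ge\log^2n$, we have $e_L\le C/\sqrt n$. Applying (5) and (6) to two members of $\mathcal C$ gives the widths.

Let $\hat\theta$ minimize $\|\hat p-p_{\theta'}\|_*$ up to $n^{-1/2}$. Then $\|p_{\hat\theta}-p_\theta\|_*\le2\|\hat p-p_\theta\|_*+n^{-1/2}$. This has expectation $O(n^{-1/2})$ by Lemma 3(ii), which gives the risk bounds.

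For (c), let $\Theta_k$ consist of the $k$-state rules whose two kernels are $k!$-stable. These classes are nested and contain every class in the statement. Indeed, an added state can be treated as a copy of state $1$ and never produced. Also, $\ell$-stability implies $j\ell$-stability, by gluing the couplings along one-site changes and iterating (path coupling).

Choose $(\hat k,\hat\theta)$ to minimize
$$\sqrt n\,\|\hat p-p_{\theta'}\|_*+k$$
up to $1$, over $k$ with $4\,k!<L$ and $\theta'\in\Theta_k$. Set $\hat W=W_{\hat\theta}$.

Suppose that $\theta\in\Theta_{k_0}$ and $L$ is large. On the event $\sqrt n\|\hat p-p_\theta\|_*\le x$, with $x$ an integer, we have
$$\hat k\le k_0+x+1,\qquad\sqrt n\,\|p_{\hat\theta}-p_\theta\|_*\le2x+k_0+1.$$
Apply (6) in the model $\Theta_{k_0+x+1}$. For large $L,T_0$, it bounds $\sqrt n|\hat W-W_\theta|$ by a constant depending only on $k_0$ and $x$. By Lemma 3(ii), the event's probability tends to one as $x\to\infty$, uniformly over $\Theta_{k_0}$ and sample sizes. ∎

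### B.3 Proof of Theorem 3

Finiteness follows from Theorem 2. Monotonicity follows by adding unused states. For the lower bounds we use the two-point inequality: if two log laws are within $1/2$ in total variation, the minimax absolute error is at least a quarter of the gap between their values.

**A computation table.** Fix a $k$-state machine that halts after $B=\mathrm{BB}(k)$ steps. Let $c_s(j)$ describe tape cell $j$ after $s$ steps, including the head's state if the head is there. The head starts at cell $0$ and disappears one step after halting. For $x,y\ge0$, define
$$\tau(x,y)=\begin{cases}c_s(x-s),&x+y=2s,\\ \big(c_s(x-s-1),\,c_s(x-s)\big),&x+y=2s+1.\end{cases}$$
This table uses $O(k^2)$ symbols. Each entry other than $\tau(0,0)$ is a fixed function of its west entry $\tau(x-1,y)$ and its south entry $\tau(x,y-1)$, with missing entries treated as blank tape.

Exactly one entry is a single cell containing the halted head. Call its position $(x^*,y^*)$. Then $x^*+y^*=2B$, and the rectangle $[0,x^*]\times[0,y^*]$ has $a\ge2B+1$ points.

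In both constructions below, a node is either *dead* or *live*. A live node stores a table symbol and a *mark* $(\alpha,\beta)\in\{0,1\}^2$. This needs $O(k^2)$ states. Each site has a designated west parent and south parent. A mark is *admissible* if:

- when $\alpha=1$, the west parent is live and has the same $\beta$;
- when $\beta=1$, the south parent is live and has the same $\alpha$.

A node that becomes live computes its symbol by the table rule. It uses the west parent if $\alpha=1$ and the south parent if $\beta=1$. Mark $(0,0)$ gives $\tau(0,0)$. A site *halts* if its symbol is a single cell with the halted head.

Input $1$ always makes a node dead. The all-dead configuration is therefore recurrent under logging on the torus, and it suffices to analyze runs started from it.

**The constant.** Let the west and south parents of $(i,t)$ be $(i-e_1,t-1)$ and $(i,t-1)$. Each site draws each of the four marks with probability $q=1/32$, and otherwise draws none. It is live exactly when its input is $0$ and it draws an admissible mark. Let $I_v$ indicate that $v$ halts, and draw $Y_v\sim\mathrm{Ber}((1+hI_v)/2)$ independently.

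Under common randomness, a change affects each of two children with probability at most $1/8$. Both kernels are therefore $1$-stable.

Every live site can be given coordinates $(x,y)$ such that its mark is $(\mathbf 1\{x>0\},\mathbf 1\{y>0\})$ and the west and south parents it uses have coordinates $(x-1,y)$ and $(x,y-1)$. This follows by induction on time, and only mark $(1,1)$ needs checking. In that case the west parent uses its south parent, and the south parent uses its west parent. These are the same site, so the coordinates are consistent.

Consequently the stored symbol is $\tau(x,y)$. Thus $I_v=1$ exactly when the $a$ sites of the corresponding rectangle behind $v$ have zero inputs and the prescribed marks. For large $L$, the no-exploration value is $(1+hq^a)/2$.

Put $m=q^{2a}(1-\eta)^a$, and compare $h=0$ with $h=(4nm)^{-1/2}$. Reveal all past inputs to the statistician, which can only help. Let $I'_v$ be computed from the same inputs and independent marks, so that $\mathbb E I_vI'_v=m$. The two log laws satisfy
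$$1+\chi^2=\mathbb E\prod_v(1+h^2I_vI_v')\le\mathbb E\exp\Big(\frac1{4nm}\sum_vI_vI'_v\Big).$$
Each summand is independent of all but boundedly many others. Hence the exponent tends to $1/4$ in probability, and it is bounded by $1/(4m)$. The right side tends to $e^{1/4}<2$, so eventually $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\frac12$.

The gap between the two values is $(1-\eta)^{-a/2}/(4\sqrt n)$. This proves the bound on $\Gamma$.

**The exponent.** Now let the west and south parents be the spatial west and south neighbors at the previous time. Put $\gamma=1/H$. Each site draws a uniform mark with probability $\gamma$. Under input $0$, a live node keeps its state. Under input $0$, a dead node becomes live if it draws an admissible mark and, at the previous time:

- its east and north neighbors were dead;
- if the mark is $(1,1)$, its southwest neighbor was live.

A node's own state has Dobrushin influence at most $1-\eta$ under logging. Five other neighbors have influence at most $\gamma$ each. For $H\ge10/\eta$ the total is at most $1-\eta/2$, so the logging kernel is $\lceil3/\eta\rceil$-stable.

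Coordinates can again be assigned at birth. The west and south neighbors of a live node cannot be reborn while it stays live. So if a neighbor that it used is live, that neighbor still has the coordinates it had when used. At a birth with mark $(1,1)$, both parents used the southwest neighbor, and that neighbor is live. Their coordinates are therefore consistent. The other marks are immediate. As before, a site halts exactly when its coordinates are $(x^*,y^*)$.

Under logging, a live node drew a mark $s\ge0$ steps ago and has had zero inputs since. These events have total probability at most $\sum_s\gamma(1-\eta)^s=\gamma/\eta$. Unless its coordinates are $(0,0)$, a specified parent was live just before the birth, with coordinate sum smaller by one. That event is independent of the later draws. By induction, a given site halts with probability at most $(\eta H)^{-(2B+1)}$.

Now switch exploration off. Fix a spatial copy of the rectangle, and let $a'$ count its nodes together with one surrounding layer. At time $0$, all these nodes are dead with probability at least $1-a'\gamma/\eta$. Consider the event that during the next $H$ steps the rectangle's nodes draw their prescribed marks once each, in lexicographic order, and no other draw occurs among the $a'$ nodes. Its probability is
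$$\binom Ha(\gamma/4)^a(1-\gamma)^{a'H-a}\longrightarrow\frac{4^{-a}e^{-a'}}{a!}>0\qquad(H\to\infty).$$
On these two events, the corner node halts at time $H$.

Compare the rule with $Y_v\equiv0$ to the rule with $Y_v=\mathbf 1\{v\text{ halts}\}$. Their values $V(H)$ differ by at least a constant $c_0>0$ for all large $H$. Choose
$$L=\Big\lfloor\big(\tfrac12(\eta H)^{2B+1}\big)^{1/3}\Big\rfloor.$$
Since $B\ge2$, we have $L\ge4H$ for large $H$. By the union bound, the two log laws are within $1/2$ in total variation. The minimax error is therefore at least $c_0/4$, while $\sqrt n$ has order $H^{B+1/2}$. Hence $M^*\ge B$. ∎

### B.4 Proof of Corollary 2

Generate each configuration's sequence of logs in advance. With probability at least $1-\delta$, the certificates from all $|\mathcal Z|T$ prefixes cover. On this event, optimism bounds the regret of each round after initialization by the width of the selected certificate. After $j$ visits, Theorem 2(b) bounds that width by $C\sqrt{\log(e|\mathcal Z|T/\delta)/(n_0j)}$. Sum over $j$, apply Cauchy–Schwarz over configurations, and add at most $|\mathcal Z|$ for initialization. ∎

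## Appendix C. Limitations

The results assume a correctly specified shared rule, recorded overrides, and a fixed exploration rate. They do not cover unrestricted heterogeneity across nodes. Theorem 1 holds on arbitrary bounded-degree networks, but the single-trajectory guarantee is proved only for tori. Steady-state logs require a stable logging kernel, and finite-sample coverage then requires a known $\ell$. The width bounds apply once $L$ and $T_0$ exceed a threshold that we do not make explicit. We make no claim that the certificates can be computed efficiently.
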